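# Time-Varying Multi-Objective Optimisation over Jointly Connected Digraphs: Asymptotic Tracking for Quasi-Analytic Costs, and a Converse

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents has to follow the Pareto solution selected by a weighted sum of private time-varying costs. Li and Ding (2020) achieve this on undirected graphs that are connected at every instant. This paper determines when instantaneous connectivity can be dropped. The gradients are uniformly Lipschitz and the weighted sum is uniformly strongly convex. The graphs are directed and uniformly jointly strongly connected, with a dwell time and bounded delays. If the time derivatives of the gradients obey the uniform bounds of a known quasi-analytic class, such as the analytic class, an explicit algorithm with a fixed communication period drives the tracking error to zero. It needs no dynamic model of the costs, and it converges exponentially when suitably tuned. With a faster correction stage, it also handles gradients that are only Lipschitz in time, provided that there are no delays and the graphs are eventually always strongly connected. Conversely, on delay-free networks a deterministic algorithm can track a whole Denjoy–Carleman class only in these two cases. The algorithms use exact arithmetic and messages of growing length. This growth is unavoidable for continuous algorithms with a fixed communication period.**

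***Index Terms*—Distributed algorithm, time-varying optimisation, Pareto solution, jointly connected digraphs, quasi-analytic functions.**

## I. Introduction

In many networked systems, agents with conflicting and changing objectives must agree on one decision. Scalarisation turns such a multi-objective optimisation problem (MOP) into the minimisation of a weighted sum (Miettinen, 2012). The agents then have to follow a moving minimiser that depends on data held throughout the network.

Continuous-time algorithms with vanishing tracking error were given by Rahili and Ren (2017). Li and Ding (2020, Theorem 1) treat time-varying MOPs over switching graphs by combining fixed-time consensus with a Newton flow. Later work obtains finite-time convergence (Shi et al., 2023) and admits non-convex local costs (Jiang et al., 2024). These results use undelayed communication over a graph that is connected at all times. For a disconnected graph, Corollary 1 of Li and Ding (2020) only lets each component solve its own problem.

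Static problems can be solved over digraphs that are merely jointly connected (Nedić et al., 2017). For moving data, discrete-time methods generally leave a residual error or restrict the motion to a model. The average trackers of Zhu and Martínez (2010) work under joint connectivity, and are exact when the inputs differ by polynomials of known degree. Van Scoy et al. (2016) place a predictive filter before consensus and obtain an arbitrarily small steady-state error for band-limited inputs on switching graphs. This is the closest predecessor of our design.

Extrapolation of a fixed order gives errors proportional to a power of the sampling period (Bastianello et al., 2023; Kamijima et al., 2025). Bianchin and Van Scoy (2024) show that smooth finite-dimensional gradient-feedback algorithms need an internal model for exact tracking. Tripathi and Raissi (2026) learn a shared latent model and optimise the forecast costs.

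This paper asks for which costs a vanishing error is possible when the graph may never be connected and no model is available. The answer is given by the Denjoy–Carleman condition. In the proposed algorithm each agent predicts its own gradient, and the network solves future problems before their solutions are needed.

The contributions are as follows. All are stated for uniformly Lipschitz gradients and a uniformly strongly convex weighted sum.

1) For quasi-analytic costs, the tracking conclusion of Li and Ding (2020, Theorem 1) is extended to unbalanced, uniformly jointly strongly connected digraphs with bounded delays and a fixed communication period (Theorem 1). No Hessians or local convexity are needed.

2) One algorithm covers both this case and that of delay-free, strongly connected graphs with gradients that are Lipschitz in time. It need not know which case holds (Theorem 2).

3) For every non-quasi-analytic class, recurrent disconnections of a fixed length defeat every deterministic algorithm. This gives a necessary and sufficient condition for tracking (Theorem 3 and Corollary 1).

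4) For continuous algorithms with a fixed communication period, neither bounded messages nor finite-time convergence is possible (Theorem 4).

To our knowledge, neither the extension in 1) nor the characterisation in 3) has appeared before.

Section II states the problem. Section III gives the algorithms and the converse results, Section IV gives examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $e_1$ is the first unit vector of $\mathbb R^n$. For $v=(v_1,\dots,v_N)$ with $v_i\in\mathbb R^n$, let $\bar v=\frac1N\sum_i v_i$ and $\|v\|_\infty=\max_i\|v_i\|$. An $N\times N$ matrix acts by $(Pv)_i=\sum_jP_{ij}v_j$, and $\mathbf 1$ is the vector of ones.

## II. Problem Formulation

### A. Graph Theory

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Let $\mathcal G(t)=(\mathcal V,\mathcal E(t))$, $t\geq0$, be a piecewise constant, right-continuous digraph without self-loops. If $(j,i)\in\mathcal E(t)$, agent $j$ can send a message to agent $i$ at time $t$. The message arrives after a delay that may depend on the link and on $t$. The graphs and delays do not depend on the costs or on the messages.

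A digraph is *strongly connected* if every nonempty proper subset of $\mathcal V$ has an incoming edge. The agents share a clock, and each knows its current out-degree.

### B. Problem Formulation

Agent $i$ has a cost $f_i(z,t)$, differentiable in $z\in\mathbb R^n$. The MOP is

$$\min_{z\in\mathbb R^n}\{f_1(z,t),\dots,f_N(z,t)\}.\tag{1}$$

*Definition 1 (Miettinen, 2012):* A point is a Pareto solution of (1) at time $t$ if no other point lowers one cost without raising another. The set of these points is denoted by $\mathcal P(t)$.

Fix weights $\omega_i>0$, and put

$$g_i(z,t)=\omega_i\nabla f_i(z,t),\qquad x^*(t)=\arg\min_z\sum_{i=1}^N\omega_if_i(z,t).\tag{2}$$

At time $t$, agent $i$ can evaluate $g_i(z,s)$ exactly for any $z$ and any $s\le t$. An algorithm with outputs $x_i(t)$ is said to *track* if

$$\operatorname{err}(t):=\max_i\|x_i(t)-x^*(t)\|\to0\quad\text{as }t\to\infty.\tag{3}$$

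*Assumption 1:* Each graph stays active for a time of at least $\sigma_0>0$. The union of the graphs over every interval of some length $T_c$ is strongly connected. All delays are at most $\bar d$.

*Assumption 2:* For all $i$ and $t$, the map $g_i(\cdot,t)$ is $L$-Lipschitz, and $\frac1N\sum_i\omega_if_i(\cdot,t)$ is $\mu$-strongly convex, where $0<\mu\le L$.

*Assumption 3:* There is $A_0$ such that $\|g_i(z,t)-g_i(z,s)\|\le A_0(1+\|z\|)|t-s|$ for all $i,z,s,t$.

*Definition 2:* Let $M=(M_k)_{k\geq 0}$ be a positive sequence with $M_0=M_1=1$ and nondecreasing ratios $m_k=M_k/M_{k-1}$. The costs are *of class* $C\{M\}$ if the $g_i$ are infinitely differentiable in $t$ and, for some $A,b>0$,

$$\|\partial_t^kg_i(z,t)\|\le Ab^kM_k(1+\|z\|)\quad\text{for all }k\ge1\text{ and all }i,z,t.\tag{4}$$

The sequence and its class are *quasi-analytic* if the Denjoy–Carleman condition holds:

$$\sum_{k\ge1}\frac1{m_k}=\infty.\tag{5}$$

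*Remark 1:* The analytic class $m_k=k$ satisfies (5), as does the larger class $m_k=k(1+\ln k)$. The Gevrey classes $m_k=k^\gamma$, $\gamma>1$, do not. Condition (4) implies Assumption 3 and allows $x^*$ to be unbounded.

Assumptions 2 and 3 contain uniform bounds that Li and Ding (2020) do not impose. On the other hand, they require neither convex local costs nor second derivatives, so neither set of cost assumptions contains the other.

Let $\Lambda(t)=1+\max_i\sup_{s\le t}\|g_i(0,s)\|$. Below, $C,C_0,C_1$ and $S_*$ depend only on $N$, $\Lambda(0)$, the communication period, and the constants in Assumptions 1–3 and (4). The value of $C$ may change between occurrences.

*Lemma 1:* Under Assumptions 2 and 3, $x^*(t)\in\mathcal P(t)$ and $\Lambda(t)\le C(1+t)$. Moreover, for $s\le t$,

$$\|x^*(s)\|+\max_i\|g_i(x^*(s),s)\|\le C\Lambda(s),\qquad\|x^*(t)-x^*(s)\|\le C\Lambda(s)(t-s).\tag{6}$$

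*Proof:* A point dominating $x^*(t)$ would have a smaller weighted sum. The bound on $\Lambda$ is Assumption 3 at $z=0$. Strong convexity gives $\mu\|z-x^*(t)\|\le\|\bar g(z,t)\|$. Taking $z=0$ and using the Lipschitz bound gives the first inequality in (6). Taking $z=x^*(s)$ and using $\bar g(x^*(s),s)=0$ with Assumption 3 gives the second. ■

## III. Algorithm Development and Convergence Analysis

### A. Prediction-Based Pareto Solution Searching

Fix a quasi-analytic sequence $M$. The algorithm has three building blocks.

**Prediction.** Let $S\ge1$ and $\nu>K\ge1$ be integers, and put $\Xi=\sum_{k=K+1}^\nu1/m_k$. At a time $t\geq 1$, the value of a function $y$ at $t+\tau$ is predicted as follows. Let $p_\nu$ be the polynomial of degree at most $\nu-1$ that interpolates $y$ at $\nu$ equally spaced points of $[t-1/(2Sm_\nu),t]$. Starting from $s_\nu=t$, define for $k=\nu,\dots,K+1$

$$s_{k-1}=s_k+\frac{\tau}{m_k\Xi},\qquad p_{k-1}(s)=\sum_{j=0}^{k-2}\frac{p_k^{(j)}(s_{k-1})}{j!}(s-s_{k-1})^j.\tag{7}$$

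Each step moves the centre forward and drops the highest term. We have $s_K=t+\tau$, and the prediction is $p_K(t+\tau)$. It is a linear combination of $\nu$ past values of $y$.

**Sweep.** A sweep consists of $S$ active rounds followed by $S$ silent rounds. Agent $i$ starts with a value $v_i$. In an active round, an agent of out-degree $d$ splits its value into $d+1$ equal shares, keeps one, and sends one to each out-neighbour. Received shares are added before the next round. Shares that arrive after the end of their sweep are discarded.

The result is $Pv$, where $P$ is nonnegative, has a positive diagonal, and has column sums at most one. By also transmitting the constant $1$, agent $i$ obtains $(Wv)_i=(Pv)_i/(P\mathbf 1)_i$. The matrix $W$ is row-stochastic.

**Iteration.** Given local maps $\hat g_i$ and a step size $\alpha$, one sweep performs the update

$$d_i=\hat g_i(x_i)-u_i,\qquad x^+=W(x-\alpha d),\qquad u^+=u+d-Pd.\tag{8}$$

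To combine these blocks, choose a period $\Delta\in(0,\sigma_0]$ and nondecreasing sequences of positive integers $S_r,J_r,K_r,Q_r$. Rounds take place at the multiples of $\Delta$. Let $T_1$ be the first such multiple with $T_1\ge1$, and put

$$T_{r+1}=T_r+2S_rJ_r\Delta,\qquad\theta_r=\Delta/Q_r.$$

The *targets* of epoch $r$ are the multiples of $\theta_r$ in $[T_{r+1},T_{r+2})$.

**Algorithm 1.** For each $r\ge1$, carry out the following steps in parallel for all targets $s$ of epoch $r$.

1. Let $\hat g_i(z)$ be the prediction of $g_i(z,s)$ made at time $T_r$. Use $S=S_r$, $K=K_r$, and the least $\nu$ for which $\Xi\ge3S_r(T_{r+2}-T_r)$. This $\nu$ exists by (5).
2. During $[T_r,T_{r+1})$, perform $J_r$ iterations (8) from $x=u=0$, with $S=S_r$ and $\alpha=1/S_r$.
3. Output the final $x_i$ during $[s,s+\theta_r)$.

The output is zero before $T_2$. Two schedules will be used:

$$S_r=r,\quad J_r=r^4,\quad K_r=r^3,\quad Q_r=2^r;\tag{9}$$

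$$S_r\equiv S,\quad J_r=K_r=2^r,\quad Q_r=2^{J_r}.\tag{10}$$

*Remark 2:* Agent $i$ uses only its own past gradients, its out-degree and the shares it receives. Under (9), it needs to know $M$ and $\Delta$, but none of $N,T_c,\bar d,L,\mu,A,b$.

The building blocks come from known ideas. Reconstruction of quasi-analytic functions goes back to Carleman (1926). Recursion (7) and Lemma 2 are an algorithmic form of the argument of Bang (1953); see also Nazarov et al. (2004). The sweep is push-sum (Kempe et al., 2003) with delays (Hadjicostis and Charalambous, 2014). Iteration (8) is a form of gradient tracking (Nedić et al., 2017) with several rounds per step (Berahas et al., 2019). Iterating on future problems is used by Li et al. (2021) when previews are supplied.

We now estimate the error of each block.

*Lemma 2:* Suppose that $\|y^{(k)}\|\le A'S^kM_k$ on $[t-\frac12,t+\tau]$ for $1\le k\le\nu$, and that $\Xi\ge3S\tau$. Then

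$$\|y(t+\tau)-p_K(t+\tau)\|\le A'2^{-K}.$$

*Proof:* The prediction is linear, so we may project onto a unit vector and take $y$ scalar. Put $\phi_k=y-p_k$ and $B_j=A'(2S)^jM_j$. Since the ratios $m_k$ are nondecreasing,

$$B_{j+l}\le B_j(2Sm_k)^l\quad\text{whenever }j+l\le k.\tag{11}$$

As $p_k$ has degree less than $k$, we have $|\phi_k^{(k)}|=|y^{(k)}|\le2^{-k}B_k$ on the whole interval. We prove by downward induction on $k$ that

$$|\phi_k^{(j)}(s_k)|\le2^{-k}B_j,\qquad0\le j\le k-1.\tag{12}$$

By Rolle's theorem, each $\phi_\nu^{(j)}$ with $j<\nu$ has a zero in the interpolation window, whose length is $w=1/(2Sm_\nu)$. On that window, therefore, $\sup|\phi_\nu^{(j)}|\le w\sup|\phi_\nu^{(j+1)}|$. Iterating and using (11) gives

$$\sup|\phi_\nu^{(j)}|\le w^{\nu-j}2^{-\nu}B_\nu\le2^{-\nu}B_j.$$

This proves (12) for $k=\nu$.

Assume (12) for some $k>K$. The step $h=s_{k-1}-s_k$ is at most $1/(3Sm_k)$. Taylor's theorem and (11) give

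$$|\phi_k^{(j)}(s_{k-1})|\le2^{-k}\sum_{l=0}^{k-j}B_{j+l}\frac{h^l}{l!}\le2^{-k}B_j\exp(2/3)\le2^{-(k-1)}B_j.$$

For $j\le k-2$, (7) gives $\phi_{k-1}^{(j)}(s_{k-1})=\phi_k^{(j)}(s_{k-1})$, which completes the induction. Taking $k=K$ and $j=0$ proves the lemma. ■

*Lemma 3:* Suppose that the union of the graphs in any $B$ consecutive rounds is strongly connected, and that every share is held by its recipient at most $D$ rounds after it is sent. Put

$$H=N(B+D),\qquad\delta=N^{-H},\qquad\eta=\delta^{-1}(1-\delta)^{\lfloor S/H\rfloor}.$$

If $S\ge H$, then $P$ is column-stochastic and

$$\max\{\|Pv\|_\infty,\|Wv\|_\infty\}\le\eta\|v\|_\infty\quad\text{whenever }\bar v=0.\tag{13}$$

*Proof:* Since $S\ge D$, no share is discarded, so $P$ is column-stochastic.

Call the agents and the messages in transit *locations*. Place a unit mass at any location and follow it for $H$ active rounds. After $D$ rounds, some agent holds positive mass. The set of such agents never shrinks. Unless it equals $\mathcal V$, an edge leaves it within $B$ rounds, so it grows within $B+D$ rounds. Hence every agent holds positive mass after $H$ rounds. Each split divides by at most $N$, so this mass is at least $\delta$. Applying this to the last $H$ active rounds shows that $P_{ij}\ge\delta$ for all $i,j$.

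The transition matrix between locations over $H$ active rounds is column-stochastic, and its row for agent 1 has all entries at least $\delta$. Subtract $\delta$ from each entry of that row. This leaves the action on zero-sum inputs unchanged, and gives a nonnegative matrix with column sums $1-\delta$. Each block of $H$ active rounds thus multiplies the sum of the norms of a zero-sum input by at most $1-\delta$. The other rounds do not increase that sum. Consequently,

$$\sum_i\|(Pv)_i\|\le(1-\delta)^{\lfloor S/H\rfloor}N\|v\|_\infty.$$

Now (13) follows from $N\le1/\delta$ and $(P\mathbf 1)_i\ge N\delta$. ■

For the next lemma fix $s$. Write $x^*=x^*(s)$, $u_i^*=g_i(x^*,s)$ and $\tilde u=u-u^*$. Note that $\bar u^*=0$. Define

$$X=\max_i\|x_i-x^*\|,\quad\xi=\|\bar x-x^*\|,\quad\zeta=\max_i\|x_i-\bar x\|,\quad E=\|\tilde u\|_\infty,$$

$$V=\xi+2\zeta+\kappa E,\qquad\kappa=\frac{\alpha\mu}{16NL}.$$

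Then $X\le\xi+\zeta\le V$.

*Lemma 4:* Let Assumption 2 hold and let $\alpha\le\mu/L^2$. Consider one step of (8) in which $\|\hat g_i(x_i)-g_i(x_i,s)\|\le\varepsilon$ for all $i$.

(a) Suppose that $\bar u=0$, that $P$ is column-stochastic, and that (13) holds with $\eta\le\alpha\mu^2/(1280NL)$. Then $\bar u^+=0$ and

$$V^+\le(1-\alpha\mu/4)V+2\alpha\varepsilon.\tag{14}$$

(b) If $\varepsilon=0$, then for an arbitrary sweep $X^++\alpha E^+\le(N+3)(X+\alpha E)$.

*Proof:* We have $\alpha\mu\le\alpha L\le1$. Put $a_i=\hat g_i(x_i)-u_i^*$. Then

$$\|a\|_\infty\le LX+\varepsilon,\qquad d=a-\tilde u,\qquad\tilde u^+=P\tilde u+a-Pa.\tag{15}$$

Every sweep satisfies $\|Pv\|_\infty\le N\|v\|_\infty$, and $W$ is row-stochastic. For $\varepsilon=0$ this gives $X^+\le2X+\alpha E$ and $\alpha E^+\le N\alpha E+(N+1)X$. Adding these proves (b).

For (a), column-stochasticity gives $\bar u^+=\bar u=0$. Since $\tilde u$ has zero sum, (13) and (15) give

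$$E^+\le\eta E+2N\big(L(\xi+\zeta)+\varepsilon\big).\tag{16}$$

By Assumption 2,

$$\|\bar x-x^*-\alpha\bar g(\bar x,s)\|^2\le(1-2\alpha\mu+\alpha^2L^2)\xi^2\le(1-\alpha\mu/2)^2\xi^2.$$

Let $v=x-\alpha d$. As $\bar u=0$, we have $\|\bar d-\bar g(\bar x,s)\|\le L\zeta+\varepsilon$, where $\bar d$ here denotes the mean of the $d_i$. Therefore

$$\|\bar v-x^*\|\le(1-\alpha\mu/2)\xi+\zeta+\alpha\varepsilon.$$

Also, by (15),

$$\max_i\|v_i-\bar v\|\le\zeta+2\alpha\|d\|_\infty\le2\xi+3\zeta+2\alpha E+2\alpha\varepsilon=:Z.$$

From (13) and $W\mathbf 1=\mathbf 1$ we get $\|x_i^+-\bar v\|\le\eta Z$. Hence $\xi^+\le\|\bar v-x^*\|+\eta Z$ and $\zeta^+\le2\eta Z$. Combining these with (16) and $2NL\kappa=\alpha\mu/8$ yields

$$V^+\le\Big(1-\frac{3\alpha\mu}8\Big)\xi+\frac98\zeta+\eta\kappa E+5\eta Z+\frac98\alpha\varepsilon.$$

The first three terms sum to at most $(1-3\alpha\mu/8)V$, because $1-3\alpha\mu/8\ge5/8$ and $\eta\le1/1280$. Finally, $Z\le(32NL/\mu)V+2\alpha\varepsilon$, so

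$$5\eta Z\le\frac{\alpha\mu}{8}V+\frac{\alpha\varepsilon}{128}.$$

This proves (14). ■

*Theorem 1:* Let Assumptions 1 and 2 hold, and let the costs be of the quasi-analytic class $C\{M\}$. Put

$$\rho_r=\exp\Big(-\frac{\mu J_r}{4S_r}\Big)+2^{-K_r}.$$

There are constants $S_*$ and $C$, independent of the schedule, such that whenever $\min\{S_r,K_r\}\ge S_*$, Algorithm 1 satisfies

$$\operatorname{err}(t)\le C\Lambda(T_{r+2})\big(\rho_r+1/Q_r\big),\qquad t\in[T_{r+1},T_{r+2}).\tag{17}$$

In particular, the algorithm tracks the Pareto solution $x^*(t)$ under schedule (9). Under schedule (10) with $S\ge S_*$, the error decays exponentially in $t$.

*Proof:* Since $\Delta\le\sigma_0$, the graph active at any time $t$ is also active at a multiple of $\Delta$ within distance $\Delta$ of $t$. Lemma 3 therefore applies with $B=\lceil T_c/\Delta\rceil+3$ and $D=\lfloor\bar d/\Delta\rfloor+1$. Its constant $\eta$ decays exponentially in $S_r$, while $\alpha=1/S_r$. We can thus choose $S_*\ge\max\{H,b\}$ so that the conditions on $\alpha$ and $\eta$ in Lemma 4(a) hold for all $S_r\ge S_*$.

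Fix a target $s$ of epoch $r$, and write $\Lambda=\Lambda(T_{r+2})$. By (6) and $\kappa\le1$, the initial state $x=u=0$ has $V\le R:=C_0\Lambda$. On the ball $\|z-x^*(s)\|\le R$ we have $1+\|z\|\le C_1\Lambda$. By (4) and Lemma 2, on this ball

$$\|\hat g_i(z)-g_i(z,s)\|\le\varepsilon:=AC_1\Lambda2^{-K_r}.$$

Enlarge $S_*$ so that $K_r\ge S_*$ implies $8\varepsilon/\mu\le R$. This condition does not involve $\Lambda$.

If $V\le R$, all the $x_i$ lie in the ball, so (14) applies and gives $V^+\le R$. Hence (14) holds at every iteration. After $J_r$ iterations,

$$V\le(1-\alpha\mu/4)^{J_r}R+8\varepsilon/\mu\le C\Lambda\rho_r.\tag{18}$$

By (6), $x^*$ moves by at most $C\Lambda\theta_r$ during $[s,s+\theta_r)$. Together with $X\le V$, this proves (17).

Under (9), Lemma 1 gives $\Lambda(T_{r+2})=O(r^6)$, so the bound tends to zero. Under (10), both $T_{r+2}$ and $\Lambda(T_{r+2})$ are $O(J_r)$, while $\rho_r+1/Q_r$ decays exponentially in $J_r$. The bound then decays exponentially in $t$. ■

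*Remark 3:* A message in epoch $r$ contains $O(nS_{r+1}J_{r+1}Q_r)$ real numbers. If $\Lambda$ is bounded, (17) gives tracking whenever $S_r$, $J_r/S_r$, $K_r$ and $Q_r$ tend to infinity. The message length can then grow arbitrarily slowly. Under (10), in contrast, it grows exponentially in $t$.

### B. Pareto Solution Searching with a Correction Stage

On a network that is always connected, as in Li and Ding (2020), high regularity in time should not be needed. The following modification covers this case too. It uses a further sequence of positive integers $I_r$.

**Algorithm 2.** Perform steps 1 and 2 of Algorithm 1, with each $\hat g_i(z)$ projected onto the ball of radius $\Gamma_r=S_rT_{r+2}$ about the origin. Replace step 3 by the following two steps.

3. During $[s,s+\theta_r)$, continue (8) from the final pair $(x,u)$ of step 2 for $I_r$ more iterations. Use the true, unprojected gradients $\hat g_i=g_i(\cdot,s)$, the same $S$ and $\alpha$, and rounds spaced $\theta_r/(2S_rI_r)$ apart.
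4. Output the result from time $s+\theta_r$ until the next result is available.

The correction rounds become more frequent over time, but every bounded interval contains only finitely many of them.

*Theorem 2:* Let Assumptions 1–3 hold, and let the predictor use a quasi-analytic sequence $M$. Suppose that at least one of the following holds:

(a) the costs are of class $C\{M\}$;

(b) there are no delays, and $\mathcal G(t)$ is strongly connected for all sufficiently large $t$.

Then Algorithm 2 tracks under schedule (9) with $I_r=r^2$. Under schedule (10) with $I_r=\lceil cJ_r\rceil$, its error decays exponentially if $S$ is large enough and $0<c\ln(N+3)<\min\{\mu/(4S),\ln2\}$.

*Proof:* Take $r$, $S_r$ and $K_r$ sufficiently large, and write $\Lambda=\Lambda(T_{r+2})$. The result for a target $s$ of epoch $r$ is used only at times in $[s,s+2\theta_r]$. By (6), the motion of $x^*$ contributes at most $C\Lambda/Q_r$ to the error.

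**Case (a).** On the ball used in the proof of Theorem 1,

$$\|g_i(z,s)\|\le C\Lambda\le CT_{r+2}\le\Gamma_r.$$

The projection fixes $g_i(z,s)$ and is nonexpansive, so it does not increase the prediction error. Hence (18) still holds. At the start of the correction,

$$X+\alpha E\le(16NL/\mu)V\le C\Lambda\rho_r.$$

Lemma 4(b) applies to the correction sweeps whatever the graphs and delays. It gives

$$\operatorname{err}(t)\le C\Lambda\big((N+3)^{I_r}\rho_r+1/Q_r\big).\tag{19}$$

**Case (b).** The predictions may now be inaccurate, but they are bounded by $\Gamma_r$. Without delays every $P$ is column-stochastic, so $\bar u=0$ throughout. In step 2,

$$u^+=Pu+\hat g-P\hat g,\qquad\hat g=(\hat g_i(x_i))_i,$$

so $\sum_i\|u_i\|$ increases by at most $2N\Gamma_r$ per iteration. It follows that $\|u\|_\infty\le2N\Gamma_rJ_r$ and $\|d\|_\infty\le3N\Gamma_rJ_r$. As $W$ is row-stochastic and $\alpha\le1$, also $\|x\|_\infty\le3N\Gamma_rJ_r^2$. By (6) and $\Lambda\le C\Gamma_r$, the correction starts with $V\le C\Gamma_rJ_r^2$.

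Lemma 3 holds for the correction rounds with $B=D=1$. Lemma 4(a) with $\varepsilon=0$ then gives

$$\operatorname{err}(t)\le C\Gamma_rJ_r^2\exp\Big(-\frac{\mu I_r}{4S_r}\Big)+\frac{C\Lambda}{Q_r}.\tag{20}$$

Under (9), the quantities $\Lambda,\Gamma_r,J_r$ grow polynomially in $r$, while $\rho_r$ decays exponentially in $r^3$ and $I_r/S_r=r$. Both (19) and (20) therefore tend to zero. Under (10), these three quantities and $t$ are $O(J_r)$. The condition on $c$ makes both bounds decay exponentially in $J_r$, and hence in $t$. ■

### C. Limits of Pareto Solution Searching with Disconnected Graphs

In this subsection, a *distributed algorithm* is any deterministic rule for producing the outputs $x_i(t)$ that respects the flow of information. That is, $x_i(t)$ may depend on $f_j(\cdot,s)$ only in two situations:

- $j=i$ and $s\le t$;
- a chain of transmissions leaving $j$ at time $s$ or later can reach $i$ by time $t$.

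Memory and communication are unlimited. The rule may know $M$, all the constants, and all future graphs and delays.

We use the following classical construction.

*Lemma 5 (Hörmander, 1990, Theorem 1.3.5):* Let $\ell_0\ge\ell_1\ge\dots>0$ and $\ell=\sum_k\ell_k<\infty$. There is a smooth function $\beta$, supported in $[0,\ell]$, with $\int\beta=1$ and $|\beta^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$ for all $k\ge0$.

*Theorem 3:* Suppose that $M$ is not quasi-analytic. Let $U$ be a nonempty proper subset of $\mathcal V$, and let $[t_k,t_k+h)$, $k\ge1$, be successive disjoint intervals with $h>0$. Assume that nothing sent from $\mathcal V\setminus U$ during any one of these intervals reaches $U$ within that interval. Put $\varpi=\sum_{j\notin U}\omega_j/\sum_j\omega_j$.

(a) For every distributed algorithm there are costs $f_i(z,t)=\frac12\|z-y_i(t)\|^2$ of class $C\{M\}$ such that $\limsup_{t\to\infty}\operatorname{err}(t)\ge\varpi$.

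(b) If the same assumption also holds for transmissions from $U$ to $\mathcal V\setminus U$, such costs can be chosen so that

$$\limsup_{t\to\infty}\Big[\max_i\operatorname{dist}(x_i(t),\mathcal P(t))+\max_{i,j}\|x_i(t)-x_j(t)\|\Big]\ge\frac23.\tag{21}$$

In the second case the agents cannot asymptotically agree on any Pareto solution, even if they give up the prescribed weights.

*Proof:* Apply Lemma 5 with $\ell_0=\gamma$ and $\ell_k=\gamma/m_k$ for $k\ge1$. Since (5) fails, $\gamma>0$ can be chosen so that $\ell\le h$. Then $|\beta^{(k)}|\le\gamma^{-1}(2/\gamma)^kM_k$. Multiply $\beta$ by a constant so that $\beta(\tau_0)=1$ for some $\tau_0\in(0,h)$. For signs $a_k,a_k'\in\{-1,1\}$, define

$$y_i(t)=\sum_ka_k\beta(t-t_k)e_1\quad(i\in U),\qquad y_j(t)=\sum_ka_k'\beta(t-t_k)e_1\quad(j\notin U).$$

The bumps do not overlap. These costs therefore satisfy Assumption 2 and (4), with constants independent of the signs.

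We choose the signs recursively. Fix those with index below $k$, and consider the time $t_k+\tau_0$. Later signs cannot affect the outputs at this time, and $a_k'$ cannot affect the outputs in $U$. Reversing $a_k'$ moves $x^*(t_k+\tau_0)$ by $2\varpi$. One choice of $a_k'$ thus gives an error of at least $\varpi$, which proves (a).

For (b), fix $i\in U$ and $j\notin U$. Their outputs at time $t_k+\tau_0$ have the form $x_i[a_k]$ and $x_j[a_k']$. The Pareto set is $\{e_1\}$ for the signs $(+,+)$ and $\{-e_1\}$ for $(-,-)$. By the triangle inequality,

$$2\le\|e_1-x_i[+]\|+\|x_i[+]-x_j[-]\|+\|x_j[-]+e_1\|.$$

Hence one of the choices $(+,+)$, $(+,-)$, $(-,-)$ makes the bracket in (21) at least $2/3$. ■

Fix the graphs, the delays and the weights. Call $C\{M\}$ *trackable* if one distributed algorithm tracks for all costs of that class satisfying Assumption 2.

*Corollary 1:* Let Assumption 1 hold.

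(a) Without delays, $C\{M\}$ is trackable if and only if $M$ is quasi-analytic or $\mathcal G(t)$ is strongly connected for all sufficiently large $t$.

(b) If all delays are at least some $d_0>0$, then $C\{M\}$ is trackable if and only if $M$ is quasi-analytic.

*Proof:* Quasi-analytic classes are trackable by Theorem 1. In the strongly connected, delay-free case, apply Theorem 2(b) with the predictor built from the sequence $k!$.

Conversely, let $M$ not be quasi-analytic. Suppose that $\mathcal G(t)$ fails to be strongly connected at arbitrarily large times. Each such time lies in an interval of length $\sigma_0$ on which the graph is constant, and on which some nonempty proper set $U$ has no incoming edge. One of these sets recurs on infinitely many disjoint intervals, so Theorem 3(a) applies with $h=\sigma_0$. In case (b), it applies with any $U$ and $h=d_0$. ■

Thus, under a dwell time, the instantaneous connectivity assumed by Li and Ding (2020) is eventually necessary for general smooth costs. It can be dropped exactly for the quasi-analytic classes.

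Algorithm 1 uses growing messages and converges only asymptotically. We finally show that both features are forced. Call an algorithm *sampled* if it has the following properties:

- it transmits only at multiples of $\Delta$;
- its messages are real vectors whose lengths are fixed in advance;
- each output depends on the costs only through the agent's own past costs and its received messages.

Call it *continuous* if each message and each value $x_i(t)$ is continuous under locally uniform convergence of the costs and their gradients. Algorithm 1 is both sampled and continuous.

*Theorem 4:* Fix any sequence $M$ as in Definition 2, any network, and a sampled continuous algorithm.

(a) If the message lengths are bounded, the algorithm fails to track for some costs of class $C\{M\}$ satisfying Assumption 2.

(b) Whatever the message lengths, there are such costs for which the error does not vanish identically on any half-line.

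*Proof:* We use Baire's theorem and two further classical facts.

- Bernstein's inequality: an entire function of exponential type at most $\sigma$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|y^{(k)}|\le\sigma^k\sup_{\mathbb R}|y|$ (Boas, 1954).
- The Borsuk–Ulam theorem: a continuous map from the $k$-sphere to $\mathbb R^k$ takes equal values at some antipodal pair. Its use for lower bounds on continuous encodings follows DeVore et al. (1989).

Take $f_1=\frac12\|z-y(t)e_1\|^2$ and $f_i=\frac12\|z\|^2$ for $i\ge2$, where $y$ is bounded and of exponential type. Since $M_k\ge1$, these costs are of class $C\{M\}$. The solution is $x^*(t)=\varpi y(t)e_1$, where now $\varpi=\omega_1/\sum_j\omega_j$. The output of agent 2 depends on $y$ only through its received messages.

(a) Let $\bar m\geq1$ bound the message length, and put $\lambda=2(N-1)\bar m/\Delta$. For $c\in[-1,1]^{\mathbb N}$, define

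$$y_c(t)=\sum_{j\ge1}c_j\left(\frac{\sin\pi(\lambda t-j)}{\pi(\lambda t-j)}\right)^2.$$

Then $|y_c|\le1$, the type of $y_c$ is at most $2\pi\lambda$, and $y_c(j/\lambda)=c_j$. The map $c\mapsto y_c$ is continuous from the product topology to locally uniform convergence.

Suppose that the algorithm tracks for every $c$. The closed sets

$$F_p=\{c:\ \|x_2(j/\lambda)-\varpi c_je_1\|\le\varpi/2\ \text{ for all }j\ge p\}$$

increase with $p$ and cover the compact metrisable space $[-1,1]^{\mathbb N}$. By Baire's theorem, one of them has an interior point $c^0$. After increasing $p$, the set $F_p$ contains every sequence that agrees with $c^0$ in its first $p-1$ entries.

By time $q/\lambda$, agent 2 has received at most $q/2+(N-1)\bar m$ real numbers. Choose $q$ so large that this is at most $q-p$. Let $(c_p,\dots,c_q)$ range over the boundary of $[-1,1]^{q-p+1}$, which is a $(q-p)$-sphere, and keep the other entries equal to those of $c^0$.

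Two antipodal choices give agent 2 the same messages up to time $q/\lambda$. For some $j\in\{p,\dots,q\}$, their $j$th entries are $1$ and $-1$. The same output $x_2(j/\lambda)$ is then within $\varpi/2$ of both $\varpi e_1$ and $-\varpi e_1$, which is impossible.

(b) Let $y$ range over the infinite-dimensional Banach space of bounded real functions of exponential type at most one, with the supremum norm. Suppose that the error eventually vanishes for every $y$. The closed sets

$$\{y:\ x_2(t)=\varpi y(t)e_1\text{ for all }t\ge p\},\qquad p\in\mathbb N,$$

then cover the space, so one of them contains a ball.

The messages received by agent 2 up to time $p+1$ define a continuous map from this ball to a finite-dimensional space. The ball contains spheres of every finite dimension, so two distinct functions in it produce the same messages. These functions agree on $[p,p+1]$, contradicting the identity theorem. ■

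*Remark 4:* The improvement concerns the networks on which tracking is possible. On connected undirected graphs, the scheme of Li and Ding (2020) has messages of fixed size and reaches consensus in fixed time, and that of Shi et al. (2023) converges in finite time. Those properties are not claimed here.

The predictor may need a very high order and can strongly amplify measurement errors, so no robustness to noise is claimed. Its growing order and its access to past gradients also place it outside the class studied by Bianchin and Van Scoy (2024).

## IV. Examples

The following examples apply the theorems analytically. In both, six agents form a directed ring in which exactly one edge is active at a time. The edges are activated cyclically, each for a time $\sigma_0$, and the delays are bounded. Assumption 1 holds, although four agents are isolated at every instant.

### A. The Six-Agent Problem

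For the numerical example of Li and Ding (2020), $\omega_i=1/6$ and $\nabla f_i(z,t)=h_iz-y_i(t)$, where

$$h=(1,2,4,4,2,8),\qquad y=(10\cos2t,\ 10e^{-t},\ 100,\ 10\sin t,\ 2\cos3t,\ 20e^{-2t}).$$

Condition (4) holds with $M_k\equiv1$ and $b=3$. By Theorem 1, all six agents track $x^*(t)=\frac1{21}\sum_iy_i(t)$ over the ring.

### B. Non-Convex Costs with Unknown Frequencies

Add to $f_1$ the term

$$3\sin(z-t)-z\sum_{j\ge1}e^{-j}\cos(\vartheta_jt),$$

where the frequencies $\vartheta_j\in(0,j]$ are distinct and unknown. The new $f_1$ is non-convex, and no finite-dimensional linear time-invariant model generates the series. The second derivative of $\sum_if_i$ is still at least $18$. Moreover,

$$\sum_{j\geq1}e^{-j}j^k\le2^kk!\sum_{j\geq1}e^{-j/2}\le2^{k+1}k!.$$

Theorem 1 therefore applies with $M_k=k!$.

In contrast, for $M_k=(k!)^\gamma$ with any $\gamma>1$, Theorem 3(b) applies to the same ring. No deterministic algorithm then guarantees asymptotic agreement on a Pareto solution for the whole class.

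## V. Conclusion

This paper has considered time-varying MOPs with uniformly Lipschitz gradients and a uniformly strongly convex weighted sum. Quasi-analytic costs can be tracked with vanishing error over uniformly jointly strongly connected digraphs with a dwell time, bounded delays and a fixed communication period. Without delays, a Denjoy–Carleman class is trackable on such a network exactly when it is quasi-analytic or the graphs are eventually always strongly connected.

Two questions remain open: the best accuracy attainable with a given message length, and the best accuracy attainable from noisy gradients.
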